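# Imputing Below the Pairwise-Evidence Threshold: Near-Minimax Rates for Gaussian Fields with Unknown Hypergraph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputer built on a hypergraph Laplacian has to learn that Laplacian from the array it is asked to fill. If $N$ sensors report independently with probability $\pi$ at each of $T$ times, a pair is seen together $\pi^2T$ times on average, and this count is commonly taken as the sample size. We show that it is not the statistical limit.

We study Gaussian fields with an arbitrary unknown hypergraph Laplacian, a temporal smoothness term, long-run sensor variances at most one, and unit measurement noise. An exponential-time imputer comes within $\varepsilon$ of the oracle's mean squared error once
$$T\gtrsim \log(NT)\log(1/\varepsilon)\Big(\frac1{\varepsilon^{2}}+\frac1{\pi\varepsilon}\Big).$$
For small $\varepsilon$ and large $N\ge (T/\pi)^2$, this is optimal up to the factor $\log(1/\varepsilon)$. Logarithmically many readings per sensor therefore suffice for any fixed accuracy, even if almost no pair is ever observed together. The proof approximates every inverse Laplacian by a model with few sensor groups and few couplings. For independent snapshots, a polynomial-time imputer succeeds with $T\gtrsim\log N/(\pi\varepsilon)^2$. On large networks and for small $\varepsilon$, imputers of polylogarithmic degree need this length, up to logarithmic factors.

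## 1 Introduction

A missing sensor reading can be estimated from other sensors only if their relation to the missing one is known. Wu et al. (2026) point out that missingness also destroys the joint observations that reveal this relation. Their method, MoHL, forms sensor groups from pairwise affinities and shares weights within a mixture of hypergraph Laplacians. They prove that its imputation is Bayes-optimal at the true weights. They study the cost of learning the weights through a regression analogy whose sample size is the pair count $\pi^2T$.

This leaves the underlying question open. How much incomplete data is needed to impute almost as well as an oracle that knows the Laplacian? One would also like to know whether group structure is an assumption about the data, or a property that every Laplacian model has.

We answer both questions in the Gaussian model behind MoHL, with bounded long-run variances, unit noise and random missingness. We assume nothing about the number, sizes or overlaps of the hyperedges, and we impose no sparsity or condition-number bound. At observation rate $\pi$ and accuracy $\varepsilon$, every such model can be described by $O(1+\pi N/\varepsilon)$ couplings between groups, together with a short description of each sensor. The number of readings and the number of relevant couplings both shrink in proportion to $\pi$. As a result, $\pi$ cancels from the cost of learning the couplings.

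**Contributions.**

**(1) Groups from any Laplacian.** Every Laplacian covariance $\Sigma$ lies within squared Frobenius distance $64(\operatorname{tr}\Sigma)^2/m$ of a group model with $m\ge64$ couplings (Theorem 1).

**(2) The evidence needed for imputation.** Under independent dropout, a window of order $\varepsilon^{-2}+(\pi\varepsilon)^{-1}$, up to logarithms, is sufficient. It is also necessary for small $\varepsilon$ when $\pi N\gtrsim T$ (Theorem 2). The upper bound allows temporal dependence and extends to gaps of length $b$, at a cost of at most $b^2$.

**(3) A computational role for pairwise evidence.** For independent snapshots and independent dropout, excess error $O(\sqrt{\log N/(\pi^2T)})$ is attainable in polynomial time. On large networks, low-degree polynomial imputers cannot do substantially better (Theorem 3).

## 2 Related Work

**Laplacian and totally positive models.** For complete data, Soloff et al. (2020) obtain the minimax rate $\sqrt{\log N/T}$ in symmetrized Stein loss, under nonnegative partial correlations and correlations bounded away from one. Kelner et al. (2020) learn sparse attractive models without condition-number bounds. Echave-Sustaeta Rodríguez et al. (2026) use spectral sparsifiers to approximate such models, with $O(N/\varepsilon)$ edges for divergence $\varepsilon$ per coordinate. That edge count does not fall with the observation rate, whereas ours does.

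**Graph reduction.** Li and Schild (2018) use random contraction and deletion to preserve a Laplacian pseudoinverse on a subspace. Bravo-Hermsdorff and Gunderson (2019) choose unbiased contractions, deletions and reweightings with small Frobenius variance, and assess the accumulated error empirically. The moves in Theorem 1 come from these papers. We add a bound that depends only on the trace and the final edge count.

**Learning with missing values.** Corrected pairwise moments underlie the estimators of Loh and Wainwright (2012), Lounici (2014) and Datta and Zou (2017). Our polynomial-time bound is a direct use of their approach.

The closest work on thresholds is Even (2026), who finds a gap between the statistical and low-degree thresholds for clustering a Gaussian mixture with missing entries. His results include a barrier at $\pi^2T\approx1$. Our planted-group instance is his Gaussian prior. We bound the error on a missing value directly, since an imputer need not recover clusters. The calculation uses the cumulant bound of Schramm and Wein (2022) and the conditioning technique of Even et al. (2025). Our upper bound covers all Laplacians in the class below, with no separated clusters assumed.

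## 3 Problem Statement and Preliminaries

### 3.1 Hypergraph Laplacian fields

For a group $e\subseteq[N]$, let $P_e=I_e-\mathbf 1_e\mathbf 1_e^\top/|e|$ be its hyperedge Laplacian, where $\mathbf 1_e$ is the indicator of $e$ and $I_e=\operatorname{diag}(\mathbf 1_e)$. Let $\mathcal Q$ consist of all positive definite matrices
$$Q=\sum_e w_eP_e+\operatorname{diag}(\mu),\qquad w_e\ge0,\quad \mu_i\ge0,$$
whose inverse $\Sigma=Q^{-1}$ satisfies $\Sigma_{ii}\le1$ for all $i$. The ridge $\mu_i$ may depend on the sensor, and our lower bounds use this freedom.

Each $P_e$ is a graph Laplacian. Hence $Q$ is a *grounded Laplacian*: the Laplacian of a connected weighted graph on $\{0\}\cup[N]$ with row and column $0$ removed. The edge $\{0,i\}$ has weight $\mu_i$. Conversely, every grounded Laplacian has the displayed form.

Let $L_T$ be one quarter of the path Laplacian on $[T]$, and let $\lambda\ge0$. The signal and the readings are
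$$X\sim\mathcal N(0,\Gamma),\qquad \Gamma=(Q\otimes I+\lambda I\otimes L_T)^{-1},\qquad Y=X+\xi,$$
where $\xi$ is independent standard Gaussian noise. Note that $\Gamma\preceq\Sigma\otimes I$. Also $\Sigma_{ii}=\sum_{t'}\operatorname{Cov}(X_{i,t},X_{i,t'})$, so $\Sigma_{ii}$ is the long-run variance of sensor $i$. For $\lambda=0$ the snapshots are independent.

### 3.2 Problem statement

**Observation model.** Fix $N,T\ge2$, a rate $0<\pi\le1/2$ and a gap length $b$ dividing $T$. Cut each sensor's series into consecutive *blocks* of $b$ cells. Each block is observed with probability $\pi$, independently of everything else, and $\Omega$ is the set of observed cells. The case $b=1$ is independent dropout.

**Problem 1 (Imputation with an unknown Laplacian).** Let $X^\circ_u=\mathbb E[X_u\mid Y_\Omega]$ be the imputation of an oracle that knows $(Q,\lambda)$. From $\Omega$ and $Y_\Omega$ alone, construct $\widehat X$ with small excess risk
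$$\mathcal R=\frac1{NT}\sum_{u}\mathbb E\big[(\widehat X_u-X_u^\circ)^2\,\big|\,u\notin\Omega\big].$$

By orthogonality, $\mathcal R$ is the imputer's mean squared error minus the oracle's.

**Notation.** The symbols $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm and $A_\Omega$ for a principal submatrix.

## 4 The Evidence Needed for Imputation

All proofs are in Appendix A.

### 4.1 Sensor groups from any Laplacian

**Definition 1 (Group model).** A group model with $m$ couplings consists of:

- a connected weighted multigraph on $\{0,\dots,r\}$ with at most $m$ edges;
- a map $g:[N]\to\{0,\dots,r\}$ whose image contains $[r]$.

Let $G$ be the inverse of the grounded Laplacian, padded with zeros at node $0$. The covariance of the model is $\widetilde\Sigma_{ij}=G_{g(i)g(j)}$.

The sensors of a group share one latent level, as they would under a hyperedge of infinite weight. Connectivity gives $r\le m$.

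**Theorem 1 (Compression into groups).** Let $\Sigma$ be the inverse of any grounded Laplacian. For every integer $m\ge64$, some group model with $m$ couplings satisfies
$$\|\widetilde\Sigma-\Sigma\|_F^2\le \frac{64(\operatorname{tr}\Sigma)^2}{m}.$$

On $\mathcal Q$, the mean squared error per entry is at most $64/m$, whatever $N$ is. This order cannot be improved for $m\le N/2$. Indeed, a block-diagonal matrix with $2m$ all-ones blocks of size $\lfloor N/2m\rfloor$ is a limit of covariances in the class, while $\widetilde\Sigma$ has rank at most $m$.

The covariance of two different sensors is seen with probability $\pi^2$, so it tolerates this error. A sensor's own variance is seen with probability $\pi$, so we record it separately. This gives a small set of candidate models.

**Lemma 1 (Candidate models).** For every integer $m\ge64$ there is a finite set $\mathcal A\subset\mathcal Q\times[0,\infty)$ with
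$$\log|\mathcal A|\le C(m+Nb)\log(NTm),$$
such that every $(Q,\lambda)\in\mathcal Q\times[0,\infty)$ has a candidate $a\in\mathcal A$ with
$$\frac{\mathbb E\|(\Gamma_a-\Gamma)_\Omega\|_F^2}{\pi NT}\le C\Big(\frac{\pi N}{m}+\frac bT\Big).$$

### 4.2 The imputer

Fix a finite candidate set $\mathcal A$ and a radius $R\ge4$, and put $\eta=1/(bR^2)$.

**Step 1: weights.** Give candidate $a$ the probability $W(a)\propto p_a(Y_\Omega)^\eta$, where $p_a$ is its density for the observed readings.

**Step 2: candidate imputations.** For a missing block $B$, compute $x_{a,B}=\mathbb E_a[X_B\mid Y_{\Omega\setminus B}]$. Retain the set $\mathcal A_B=\{a:|x_{a,B}|^2\le bR^2\}$.

**Step 3: averaging.** Let $\widehat X_B$ be the mean of $x_{a,B}$ under $W$ conditioned on $\mathcal A_B$. Set $\widehat X_B=0$ if $\mathcal A_B$ is empty.

**Lemma 2 (Oracle inequality at missing cells).** For every $(Q,\lambda)\in\mathcal Q\times[0,\infty)$, this imputer satisfies
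$$\mathcal R\le C\left(\min_{a\in\mathcal A}\frac{\mathbb E\|(\Gamma_a-\Gamma)_\Omega\|_F^2}{\pi NT}+\frac{bR^2\log|\mathcal A|}{\pi NT}+e^{-R^2/32}\right).$$

The denominator is the expected number of observed cells, although those cells are dependent. The proof combines a tempered-posterior argument (Zhang, 2006) with a stability argument in the spirit of Bousquet and Elisseeff (2002).

### 4.3 The minimax rate

**Theorem 2 (Minimax imputation).**

(a) Let $0<\varepsilon\le1/2$ and suppose that
$$T\ge C\log(NT)\log(1/\varepsilon)\Big(\frac b{\varepsilon^2}+\frac{b^2}{\pi\varepsilon}\Big).$$
Then the imputer above, with $\mathcal A$ and $R$ chosen from $(N,T,b,\pi,\varepsilon)$, has $\mathcal R\le\varepsilon$ for all $Q\in\mathcal Q$ and $\lambda\ge0$.

(b) Let $b=1$, $\lambda=0$ and $\pi N\ge CT$, and put $\ell=\log(\pi N/T)$. Then every imputer has
$$\sup_{Q\in\mathcal Q}\mathcal R\ge c\min\Big\{1,\ \sqrt{\frac{\ell}{T}}+\frac{\ell}{\pi T}\Big\}.$$

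**Reading Theorem 2.** Take $b=1$ and $N\ge\max\{C,(T/\pi)^2\}$. Then $\ell$ and $\log(NT)$ are both of order $\log N$. For $\varepsilon<c$, the necessary and sufficient window lengths agree up to the factor $\log(1/\varepsilon)$, at
$$\frac{\log N}{\varepsilon^2}+\frac{\log N}{\pi\varepsilon}.$$
The first term pays for the couplings between groups and does not involve $\pi$. The second pays for placing each sensor in its group. The corresponding risk terms cross at $\pi^2T\asymp\log N$.

For fixed $\varepsilon$ and $\pi\ge1/N$, part (a) needs only $T=O(\log N/\pi)$. A given pair is then ever observed together with probability $O(\pi\log N)$. This tends to zero when $\pi=o(1/\log N)$.

### 4.4 Pairwise evidence and computation

An imputer has *degree $D$* if, for each mask, every imputed value is a polynomial of degree at most $D$ in the readings. The coefficients may depend arbitrarily on the mask. The oracle has degree one, so the restriction affects only the ability to learn the model.

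**Theorem 3 (The pairwise rate).** Let $b=1$ and $\lambda=0$.

(a) A polynomial-time imputer has $\mathcal R\le C\sqrt{\log N/(\pi^2T)}$ for all $Q\in\mathcal Q$.

(b) If $D\ge1$ and $N\ge CD^{16}(T+\pi^{-2})$, then every imputer of degree $D$ has
$$\sup_{Q\in\mathcal Q}\mathcal R\ge cD^{-8}\min\Big\{1,\frac1{\pi\sqrt T}\Big\}.$$

Take $D$ polylogarithmic in $N$, with $N$ as in (b), and let $\pi^2T\ge1$. Up to logarithms, the low-degree risk is at least $1/(\pi\sqrt T)$, while Theorem 2(a) attains $1/\sqrt T$. Part (b) is a theorem about polynomials. It is evidence of hardness for general efficient algorithms, but it does not prove such hardness.

## 5 Conclusion

In Gaussian Laplacian models with bounded long-run variances and unit noise, a description by sensor groups is always available, and it gets smaller as the observation rate falls. Under independent dropout on large networks, this determines the window length needed for near-oracle imputation up to a factor $\log(1/\varepsilon)$. The pair count $\pi^2T$ appears as a barrier for low-degree imputers, but it is not an information-theoretic barrier.

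Several questions remain. We do not know whether the factor $\log(1/\varepsilon)$ is needed or what the best dependence on $b$ is. Our lower bounds do not cover windows that are long compared with the network size. Noiseless readings and failures that are correlated across sensors also lie outside the present results.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Start from the graph of $\Sigma^{-1}$, with $g$ the identity. We modify it at random until at most $m$ edges remain.

*Step 1: one move.* Suppose the current model has $k>m$ edges and covariance $\widetilde\Sigma$, and put $Z=\operatorname{tr}\widetilde\Sigma$. For an edge $e$ with weight $w_e$ and incidence vector $\chi_e$, define
$$l_e=w_e\chi_e^\top G\chi_e\in(0,1],\qquad u_e(i)=\sqrt{w_e}\,(G\chi_e)_{g(i)}.$$
Since $G(\sum_ew_e\chi_e\chi_e^\top)G=G$, we have $\sum_eu_eu_e^\top=\widetilde\Sigma$. Choose $e$ with $|u_e|^2\le Z/k$.

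By the Sherman–Morrison formula, multiplying $w_e$ by $1+s$ adds $-s(1+sl_e)^{-1}u_eu_e^\top$ to $\widetilde\Sigma$. As $s$ decreases from $\infty$ to $-1$, the coefficient increases from $-1/l_e$ to $1/(1-l_e)$. The first endpoint is contraction of $e$. The second is deletion, which preserves connectivity when $l_e<1$.

Let $t=1/\max(l_e,1-l_e)\le2$. Both coefficients $\pm t$ are attainable, and at least one is an endpoint. Choose between them with a fair coin and discard any loops. Each move removes an edge with probability at least $1/2$, so the process stops almost surely.

*Step 2: a supermartingale.* Let $\varphi(k)=64(1/m-1/k)$ for $k\ge m$, and $\varphi(k)=0$ otherwise. Then $0\le\varphi\le1$. Put
$$\Phi=\|\widetilde\Sigma-\Sigma\|_F^2+\varphi(k)Z^2,\qquad \delta=t|u_e|^2\le 2Z/k\le Z/2.$$
A move raises the expectation of each of $\|\widetilde\Sigma-\Sigma\|_F^2$ and $Z^2$ by exactly $\delta^2$. With probability at least $1/2$ it also lowers $\varphi$ by at least $64/k^2$, and the new trace is at least $Z/2$. The expected change in $\Phi$ is therefore at most
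$$2\delta^2-\frac12\cdot\frac{64}{k^2}\cdot\frac{Z^2}4\le0.$$
Initially $\Phi\le64(\operatorname{tr}\Sigma)^2/m$. By Fatou's lemma the same bound holds for its expected final value, and hence for some outcome. ∎

### A.2 Proof of Lemma 1

We give each model a code with three parts. The set $\mathcal A$ contains one model for each code that occurs.

*Step 1: the groups.* Take $\widetilde\Sigma$ from Theorem 1. Since $\operatorname{tr}\Sigma\le N$, we have $\|\widetilde\Sigma\|_F\le2N$, so the diagonal entries of $G$ are at most $2N$. Let $\delta=1/(19m^4N^2)$.

First cap all weights at $1/\delta$. Each edge resistance grows by at most $\delta$. A unit electrical flow carries at most one unit on each edge, so by Thomson's principle each effective resistance $R_{xy}$ grows by at most $m\delta$. Since $G_{xy}=(R_{x0}+R_{y0}-R_{xy})/2$, the entries of $G$ change by at most $m\delta$. Afterwards $\|G\|_{\rm op}\le\operatorname{tr}G\le3mN$.

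Next round all weights up to multiples of $\delta$. The Laplacian increases by at most $2m\delta$ in operator norm. By the resolvent identity, $G$ changes by at most $18m^3N^2\delta$.

In total, each entry changes by at most $1/m$. The rounded model is thus within $9N/\sqrt m$ of $\Sigma$ in Frobenius norm. It is the first part of the code, and it takes at most $(m+1)^N\big((m+1)^2\delta^{-2}+1\big)^m$ values.

*Step 2: the temporal weight.* In an eigenbasis of $L_T$, the matrix $\Gamma$ has $T$ diagonal blocks $(Q+\lambda\omega I)^{-1}$, with $\omega\in\{0\}\cup[T^{-2},1]$. Let $\tau=\lambda/(1+\lambda)$. Since $Q\succeq I/N$, the derivative of a block in $\tau$ has norm at most
$$\frac{(1+\lambda)^2\omega}{(1/N+\lambda\omega)^2}\le N^2T^2.$$
The second part of the code is $\tau$, to precision $1/(N^2T^2m)$. For $s\ge0$ we also have
$$(Q+sI)^{-1}-(Q'+sI)^{-1}=(I+s\Sigma)^{-1}(\Sigma-\Sigma')(I+s\Sigma')^{-1},$$
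which has Frobenius norm at most $\|\Sigma-\Sigma'\|_F$. Two models with the same code therefore satisfy
$$\|\Gamma-\Gamma'\|_F\le19N\sqrt{T/m}.\tag{1}$$

*Step 3: each sensor's autocovariance.* Replace the path by the cycle $\mathbb Z_{2T}$, and let $\gamma_i(h)$ be the resulting autocovariance of sensor $i$. It is even in $h$. It is nonnegative, because inverses of grounded Laplacians are entrywise nonnegative. It satisfies $\sum_h\gamma_i(h)=\Sigma_{ii}\le1$.

On functions invariant under $t\mapsto1-t$, the cycle Laplacian acts as the path Laplacian. Hence
$$\Gamma_{(i,t),(i,t')}=\gamma_i(t-t')+\gamma_i(t+t'-1).$$
The third part of the code lists $\gamma_i(h)$ to precision $1/T$, for all $i$ and $0\le h<b$. Among the pairs $(t,t')$ lying in a common block of one sensor, each value of $t+t'-1$ occurs at most $b$ times. Two models with the same code therefore satisfy
$$\sum_B\|(\Gamma-\Gamma')_{BB}\|_F^2\le3N(Tb/T^2+2b)\le9Nb.\tag{2}$$

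Two cells are both observed with probability $\pi$ if they share a block, and with probability $\pi^2$ otherwise. So (1) and (2) give
$$\mathbb E\|(\Gamma-\Gamma')_\Omega\|_F^2\le361\pi^2N^2T/m+9\pi Nb.$$
Counting the codes gives the stated bound on $|\mathcal A|$. ∎

### A.3 Proof of Lemma 2

For any block $B$, observed or not, put
$$x_B=\mathbb E[X_B\mid Y_{\Omega\setminus B}],\qquad d_{a,B}=x_{a,B}-x_B,\qquad r_B=Y_B-x_B.$$
Let $S_a=\sum_{B\subseteq\Omega}|d_{a,B}|^2$, and let $p$ be the true density of $y=Y_\Omega$.

*Step 1: an exponential inequality.* We claim that for fixed $\Omega$ and $a$, with $c_0=2^{-12}$,
$$\mathbb E\big[(p_a/p)^\eta e^{c_0\eta S_a}\big]\le1.\tag{3}$$

Let $\Theta=(\Gamma_\Omega+I)^{-1}$, define $\Theta_a$ likewise, and put $\Delta=\Theta_a-\Theta$. Both precision matrices are at most $I$. The matrix $(\Theta_{BB})^{-1}$ is a conditional covariance of $Y_B$, and $\Gamma_{BB}\preceq I$. Hence $\frac12I\preceq\Theta_{BB}\preceq I$, and the same holds for $\Theta_a$.

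Gaussian conditioning gives $(\Theta y)_B=\Theta_{BB}r_B$ and $(\Theta_ay)_B=(\Theta_a)_{BB}(r_B-d_{a,B})$. Subtracting,
$$(\Theta_a)_{BB}\,d_{a,B}=\Delta_{BB}r_B-(\Delta y)_B.$$
It follows that
$$S_a\le8(|\Delta y|^2+F),\qquad F=\sum_{B\subseteq\Omega}|\Delta_{BB}r_B|^2.\tag{4}$$

Let $\nu_k$ be the eigenvalues of $\Theta^{-1/2}\Theta_a\Theta^{-1/2}$. Let $z_k$ be the coordinates of $\Theta^{1/2}y$ in its eigenbasis; these are independent standard Gaussians. Put
$$h_k=(\sqrt{\nu_k}-1)^2,\qquad \psi_k=\Big(\frac{\nu_k-1}{\nu_k+1}\Big)^2\le\frac{2h_k}{1+\nu_k}.$$
Since $\Theta+\Theta_a\preceq2I$,
$$|\Delta y|^2\le2y^\top\Delta(\Theta+\Theta_a)^{-1}\Delta y\le4\sum_kh_kz_k^2,\qquad \|\Delta\|_F^2\le4\sum_k\psi_k.$$

Let $\theta=2\eta\le1/2$. The expression $1+\theta(\nu_k-1)-\nu_k^\theta$ is concave in $\theta$, equals $0$ at $\theta=0$, and equals $h_k/2$ at $\theta=1/2$. It is therefore at least $\theta h_k$. Using also $\nu_k^\theta\le1+\nu_k$, Gaussian integration gives
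$$
\begin{aligned}
\mathbb E\big[(p_a/p)^\theta e^{8c_0\theta|\Delta y|^2}\big]
&\le\prod_k\Big(\frac{\nu_k^\theta}{1+\theta(\nu_k-1)-64c_0\theta h_k}\Big)^{1/2}\\
&\le\prod_k(1+\theta\psi_k/4)^{-1/2}\le e^{-\theta\|\Delta\|_F^2/64}.
\end{aligned}
$$

Next, $F=|E\,\Theta^{1/2}y|^2$ with $E=\operatorname{blockdiag}\big(\Delta_{BB}(\Theta_{BB})^{-1}\big)\Theta^{1/2}$. Here $\|E\|_{\rm op}\le1$ and $\|E\|_F^2\le4\|\Delta\|_F^2$. For $0\le s\le1/4$ we have $\mathbb Ee^{sF}\le e^{2s\|E\|_F^2}$, so
$$\mathbb Ee^{8c_0\theta F}\le e^{64c_0\theta\|\Delta\|_F^2}=e^{\theta\|\Delta\|_F^2/64}.$$
Now (4) and the Cauchy–Schwarz inequality prove (3).

*Step 2: observed blocks.* Let $Z=|\mathcal A|^{-1}\sum_a(p_a/p)^\eta$. Jensen's inequality gives
$$c_0\eta\,\mathbb E_WS_a\le\log\Big(|\mathcal A|^{-1}\sum_a(p_a/p)^\eta e^{c_0\eta S_a}\Big)-\log Z.$$
By (3), the first term on the right has nonpositive expectation. For any fixed candidate $a^*$, the second is at most $\log|\mathcal A|+\eta\log(p/p_{a^*})$.

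With $J=(\Gamma_{a^*}-\Gamma)_\Omega$, the sum of the two Kullback–Leibler divergences between $p$ and $p_{a^*}$ is $\frac12\operatorname{tr}(\Theta J\Theta_{a^*}J)\le\frac12\|J\|_F^2$. Averaging over the readings and the mask,
$$c_0\,\mathbb E\,\mathbb E_WS_a\le\tfrac12\mathbb E\|(\Gamma_{a^*}-\Gamma)_\Omega\|_F^2+bR^2\log|\mathcal A|.\tag{5}$$

*Step 3: transfer to a missing block.* Fix $B$ and the mask outside $B$. Let $W^-$ and $W^+$ be the weights computed without and with $Y_B$. The imputer uses $W^-$. We have $W^+(a)\propto W^-(a)q_a^\eta$, where $q_a$ is the conditional density of $Y_B$ under $a$. Write $U_B=\mathbb E_{W^+}|d_{a,B}|^2$.

Suppose that $|x_B|^2\le bR^2/4$ and $|r_B|^2\le4b$. Every $a\in\mathcal A_B$ then has $|Y_B-x_{a,B}|\le2R\sqrt b$. The conditional covariances lie between $I$ and $2I$, so $q_a^\eta$ varies over $\mathcal A_B$ by a factor of at most $e^3$. There are two cases.

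- If $W^+(\mathcal A_B)\ge1/2$, Jensen's inequality gives $|\widehat X_B-x_B|^2\le2e^3U_B\le41U_B$.
- Otherwise $U_B\ge bR^2/8$, because $|d_{a,B}|^2\ge bR^2/4$ outside $\mathcal A_B$. Then $|\widehat X_B-x_B|^2\le9bR^2/4\le18U_B$.

The residual $r_B$ is independent of $(\widehat X_B,x_B)$, and $\Pr(|r_B|^2\le4b)\ge1/2$ by Markov's inequality. Therefore
$$\mathbb E\big[|\widehat X_B-x_B|^2;\ |x_B|^2\le bR^2/4\big]\le82\,\mathbb EU_B.$$

On the complementary event, $|\widehat X_B-x_B|^2\le9b\zeta$, where $\zeta=|x_B|^2/b$. The coordinates of $x_B$ are centered Gaussians with variance at most one, so $\mathbb Ee^{\zeta/4}\le\sqrt2$ by convexity. Since $\zeta\mathbf 1\{\zeta>R^2/4\}\le8e^{\zeta/4-R^2/32}$, this event contributes at most $Cbe^{-R^2/32}$.

Finally, independence of the block indicators gives $\pi\sum_B\mathbb EU_B=\mathbb E\,\mathbb E_WS_a$. Sum over the $NT/b$ blocks and apply (5). ∎

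### A.4 Proof of Theorem 2(a)

Apply Lemmas 1 and 2 with $m=64+\lceil\pi N/\varepsilon\rceil$ and $R^2=32\log(1/\varepsilon)$. The hypothesis gives $T\ge1/\varepsilon$, so $\log(NTm)\le C\log(NT)$. Hence
$$\mathcal R\le C\Big[\varepsilon+\frac bT+\log(NT)\log(1/\varepsilon)\Big(\frac b{\varepsilon T}+\frac{b^2}{\pi T}\Big)\Big]\le C'\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/C'$ changes only the constant in the hypothesis. ∎

### A.5 Proof of Theorem 2(b)

We bound the Bayes risk under two priors, one for each term. Throughout, we condition on the target cell $u$ being missing. The hypothesis lets us take $\ell$ larger than any fixed constant.

We use two facts. First, if the imputation is measurable with respect to a $\sigma$-field $\mathcal F$, then
$$\mathbb E(\widehat X_u-X_u^\circ)^2=\mathbb E(X_u^\circ)^2-\mathbb E(2\widehat X_uX_u-\widehat X_u^2)\ge\mathbb E(X^\circ_u)^2-\mathbb E\big(\mathbb E[X_u\mid\mathcal F]\big)^2.\tag{6}$$
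Second, let $k$ be uniform on $K$ values and let $\mathcal D$ be any data. Fano's inequality, applied to a draw from the posterior, gives
$$\mathbb E\sum_s\Pr(k=s\mid\mathcal D)^2\le\frac{I(k;\mathcal D)+\log2}{\log K}.\tag{7}$$

**Unknown group memberships.** For $0<\rho\le1/2$, let $K=\lfloor\pi\rho N/3\rfloor$. Draw independent uniform labels $k_i\in[K]$, and set
$$X_{i,t}=\sqrt\rho\,z_{k_i,t}+w_{i,t},\qquad z_{k,t}\sim\mathcal N(0,1),\quad w_{i,t}\sim\mathcal N(0,\tfrac12),\tag{8}$$
with all variables independent. Given the labels, a group $e$ has precision $(2-\mu_e)P_e+\mu_eI_e$, where $\mu_e=(\frac12+\rho|e|)^{-1}$. The variances are at most one, so the model lies in $\mathcal Q$.

*Step 1: the oracle.* At the target time, the oracle sees $n\sim\operatorname{Bin}(N-1,\pi/K)$ members of the target's group. Since $\mathbb E(n+1)^{-1}\le K/(\pi N)\le\rho/3$,
$$\mathbb E(X_u^\circ)^2=\rho\,\mathbb E\frac{n\rho}{n\rho+3/2}\ge\rho\Big(1-\frac3{2\rho}\mathbb E\frac1{n+1}\Big)\ge\frac\rho2.\tag{9}$$

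*Step 2: any imputer.* Take $\rho=\min\{1/2,\ell/(8\pi T)\}$. Then $K\ge\lfloor e^\ell/12\rfloor\ge e^{\ell/2}$. For $u=(i,t)$, let $\mathcal F$ contain the data, all of $z$, and all labels except $k_i$.

A reading of sensor $i$ has expected divergence $\rho/3$ from $\mathcal N(0,3/2)$. Hence $I(k_i;\mathcal F)\le\pi T\rho/3\le\ell/24$. The posterior of $k_i$ does not involve $z_{\cdot,t}$, so (7) gives
$$\mathbb E\big(\mathbb E[X_u\mid\mathcal F]\big)^2=\rho\,\mathbb E\sum_s\Pr(k_i=s\mid\mathcal F)^2\le\rho/4.$$
By (6) and (9), the risk is at least $\rho/4\ge c\min\{1,\ell/(\pi T)\}$.

**Unknown couplings between groups.** For a large constant $A_0$, put
$$g=\lceil1/\pi\rceil,\qquad d=\big\lceil A_0(1+\sqrt{T/\ell})\big\rceil,\qquad K=\lfloor N/(2gd)\rfloor.$$
When $\ell$ is large in terms of $A_0$, we have $K/2\ge e^{\ell/2}$.

*Step 1: the prior.* Take $dK$ target nodes and $d$ pools of $K$ source nodes. Each target has one parent in each pool. Choose the parents uniformly among all assignments in which every source has at most $2d$ children.

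Let $A$ be the adjacency matrix of this bipartite graph, and put $Q_V=3I-A/d$. This is a grounded Laplacian with $Q_V\succeq I$. At each time, independently, draw $V\sim\mathcal N(0,Q_V^{-1})$.

Attach $g$ sensors to each node $j$, with values $(V_j+w_i)/\sqrt2$ for independent standard Gaussians $w_i$. Any remaining sensors are independent standard Gaussians. Schur complements of grounded Laplacians are grounded Laplacians, so the sensor precision lies in $\mathcal Q$. At least $N/4$ sensors are attached to targets.

Fix a missing cell $u=(i,t)$ with $i$ attached to a target $j$. Condition on all sensors of $j$ being missing at time $t$. This has probability $(1-\pi)^{g-1}\ge1/4$.

Condition also on the parents of the other targets. Fewer than half of the sources in each pool then have $2d$ children. So the parents $\vartheta=(s_1,\dots,s_d)$ of $j$ are independent, and each is uniform on at least $K/2$ sources.

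*Step 2: the oracle.* The Neumann series for $Q_V^{-1}$ gives $\operatorname{Cov}(V_j,V_{s_a})\ge1/(9d)$. Let $n$ be the number of parents with an observed sensor at time $t$. Then $\mathbb En\ge d/2$.

Sum one reading from each such parent. The sum has variance at most $2n$ and covariance at least $n/(18d)$ with $X_u$. Thus
$$\mathbb E(X_u^\circ)^2\ge\frac{\mathbb En}{648d^2}\ge\frac1{1296d}.\tag{10}$$

*Step 3: information about the parents.* Put $v=d^{-1}\sum_aV_{s_a}$. Given the other nodes $V_{-j}$, the law of $V_j$ is $\mathcal N(v/3,1/3)$.

Let $\mathbb P_0$ be the centered Gaussian law whose precision is $Q_V$ with row and column $j$ removed. It does not depend on $\vartheta$. Relative to $\mathbb P_0$, the law of $V_{-j}$ has density
$$\Lambda=\sqrt{1-\sigma^2/3}\;e^{v^2/6},\qquad \sigma^2=\mathbb E_0v^2\le1/d.$$
In particular, $\Lambda\ge\sqrt{2/3}$. Writing $v=\sigma z$, we have $|\Lambda-1|\le C\sigma^2(1+z^2)e^{z^2/6}$. Hence $\mathbb E_0[v^2(\Lambda-1)^2]\le C/d^3$.

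The log-likelihood ratio of $V$ against $\mathbb P_0\otimes\mathcal N(0,1/3)$ is $vV_j+\frac12\log(1-\sigma^2/3)$. Its mean is at most $1/(3d)$. Let $\mathcal D$ consist of the complete vectors $V$ at all times other than $t$. Then
$$\sum_aI(s_a;\mathcal D)\le I(\vartheta;\mathcal D)\le T/(3d).$$
Let $\bar a$ be the posterior mean, given $\mathcal D$, of the indicator vector of the parents. Applying (7) in each pool gives
$$\mathbb E|\bar a|^2\le C(T/d+d)/\ell.$$

*Step 4: any imputer.* Let $\mathcal F$ contain the mask, $\mathcal D$, the vector $V_{-j}$ at time $t$, and all noise variables except those of $j$'s sensors at time $t$. The data are $\mathcal F$-measurable, and $\mathbb E[X_u\mid\mathcal F]=\mathbb E[v\mid\mathcal F]/(3\sqrt2)$.

Write $\langle\cdot\rangle$ for the average over $\vartheta$ given $\mathcal D$, with $V_{-j}$ held fixed. By Bayes' formula,
$$\mathbb E\big(\mathbb E[v\mid\mathcal F]\big)^2=\mathbb E\,\mathbb E_0\frac{\langle v\Lambda\rangle^2}{\langle\Lambda\rangle}\le C\Big(\frac{\mathbb E|\bar a|^2}{d^2}+\frac1{d^3}\Big)\le\frac Cd\Big(\frac1{A_0^2}+\frac1\ell\Big).$$
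Here we split $v\Lambda=v+v(\Lambda-1)$ and used that $\mathbb P_0$ has covariance at most $I$.

For large $A_0$ and $\ell$, this is less than half of (10). By (6), the risk is at least $c/d\ge c'\min\{1,\sqrt{\ell/T}\}$. Taking the larger of the bounds from the two priors proves the claim. ∎

### A.6 Proof of Theorem 3

**Part (a).** If $\pi^2T<\log N$, output zero, which has risk at most one. Otherwise fix a time $t$, and let $M$ be the mask. Form $\widehat\Sigma$ by averaging, over the other times, the unbiased estimates
$$M_iM_jY_iY_j/\pi^2\quad(i\ne j),\qquad M_i(Y_i^2-1)/\pi\quad(i=j).$$
Their absolute moments of order $k\ge2$ are at most $k!\,C^k\pi^{2-2k}$. Bernstein's inequality and a union bound give
$$\mathbb E\|\widehat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log N/(\pi^2T)}.$$
Let $\check\Sigma$ be a nearest positive semidefinite matrix to $\widehat\Sigma$ in this entrywise norm. This at most doubles the error.

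Let $S$ be the set of sensors observed at time $t$. For $i\notin S$, output $\widehat p^\top Y_{S,t}$, where $\widehat p$ minimizes
$$\check f(p)=p^\top(\check\Sigma_S+I)p-2p^\top\check\Sigma_{S,i}\qquad\text{over }p\ge0,\ \mathbf 1^\top p\le1.$$
Both optimizations are convex and can be solved to accuracy $1/T$ in polynomial time, which does not affect the bound.

The oracle's coefficient vector $p^\circ$ is row $i$ of $(Q+I_S)^{-1}I_S$. This matrix is entrywise nonnegative, and its row sums are at most one because $Q\mathbf 1\ge0$. So $p^\circ$ is feasible.

Define $f$ like $\check f$, using $\Sigma$. Given $S$, the vector $\widehat p$ is independent of the readings at time $t$. The conditional excess risk is therefore $f(\widehat p)-f(p^\circ)$. On the feasible set, $|f-\check f|\le3\|\check\Sigma-\Sigma\|_{\max}$, so this excess is at most $6\|\check\Sigma-\Sigma\|_{\max}$. ∎

**Part (b).** We use the following result of Schramm and Wein (2022, Theorem 2.2). Suppose a random vector $s$ is observed with independent standard Gaussian noise, and let $x$ be a scalar independent of that noise. Assume that $(x,s)$ has all moments. Then every polynomial $f$ of degree at most $D$ in the observations satisfies
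$$(\mathbb E[fx])^2\le\mathbb E[f^2]\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$
Here $\alpha$ ranges over multisets of observed coordinates, and $\kappa_\alpha$ is the joint cumulant of $x$ and the entries of $s$ listed in $\alpha$.

*Step 1: reduction to cumulants.* Use the prior (8) with
$$\rho=\frac{1}{32D^8}\min\Big\{1,\frac1{\pi\sqrt T}\Big\}.$$
The hypothesis on $N$ gives $K\ge\max\{\sqrt N,408\}$. Put $s_{i,t}=\sqrt\rho\,z_{k_i,t}$ and $x=s_u$, where $u$ is the missing target cell.

The readings are $s$ plus independent noise of variance $3/2$. Rescaling this noise to variance one only shrinks the cumulants. Apply the cited bound for each mask, and note that $w_u$ is independent of the data. This gives
$$\mathbb E(2\widehat X_uX_u-\widehat X_u^2)\le\sum_{|\alpha|\le D,\ u\notin\alpha}\pi^{|\operatorname{supp}\alpha|}\kappa_\alpha^2.\tag{11}$$

*Step 2: one cumulant.* Given the labels, $s$ is a centered Gaussian array with
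$$\operatorname{Cov}(s_{i,t},s_{i',t'}\mid\text{labels})=\rho\,\mathbf 1\{t=t'\}\mathbf 1\{k_i=k_{i'}\}.$$
By the law of total cumulance, $\kappa_\alpha=0$ unless $|\alpha|=2q-1$ for some $q\ge1$. In that case $\kappa_\alpha$ is $\rho^q$ times a sum over the pairings of $\alpha\cup\{u\}$ that match cells at equal times. Each term is the joint cumulant of the $q$ indicators $\mathbf 1\{k_i=k_{i'}\}$ of its pairs.

Suppose $\alpha\cup\{u\}$ involves $v$ sensors and $r$ times. A pairing defines a multigraph on these sensors. Its cumulant vanishes if the graph is disconnected, by independence. It also vanishes if $q\ge2$ and the graph has a loop, since one indicator is then constant. For $q=1$ a loop is impossible, because $u\notin\alpha$.

So if $\kappa_\alpha\ne0$, each of the $r$ times carries at least two distinct cells of $\alpha\cup\{u\}$. Consequently,
$$2\le v\le2q,\qquad r\le q,\qquad|\operatorname{supp}\alpha|\ge2r-1.$$

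The product of the indicators of a set of edges has mean $K^{-\mathrm{rank}}$, where the rank is the size of a spanning forest. Rank is subadditive, and a connected graph on $v$ sensors has rank $v-1$. Each product of moments in the moment–cumulant formula is therefore at most $K^{-(v-1)}$. The absolute coefficients in that formula sum to at most $q^q$, and there are at most $(2q)^q$ pairings. Hence
$$|\kappa_\alpha|\le(2q^2\rho)^qK^{-(v-1)}.$$

*Step 3: summation.* For given $(q,v,r)$ there are at most $N^{v-1}T^{r-1}(2q^2)^{2q-1}$ multisets $\alpha$. For given $q$ there are at most $2q^2$ pairs $(v,r)$. Put
$$\beta=\rho^2\max\{1,\pi^2T\}\le\tfrac12(2D^2)^{-8}.$$
Since $N\le K^2$ and $v\ge2$, the right side of (11) is at most
$$\frac{\pi\rho^2N}{K^2}\sum_{q=1}^D(2q^2)^{4q}\beta^{q-1}\le\frac{17\pi\rho^2N}{K^2}\le\frac{102\rho}K\le\frac\rho4.$$
Here we used $4q\le8(q-1)$ for $q\ge2$, and $\pi\rho N\le6K$. By (9) and the identity in (6), the risk is at least $\rho/4$. ∎
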